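\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\def\R{\mathbb R}
\def\s{\sigma}
\def\e{\varepsilon}
\def\cT{\mathcal T}
\def\la{\langle}
\def\ra{\rangle}

\title{Energy Guarantees for Simulated Annealing and for the PCA with Large Inertia on the Gaussian Mean Field Lattice Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two local algorithms for Unconstrained Binary Quadratic Programming with Gaussian coefficients: the Metropolis algorithm, and the probabilistic cellular automaton of Scoppola and Troiani with a large inertia that does not depend on the size $N$. Start either one at a uniformly random configuration and cool it slowly to a fixed low temperature. We prove that, with probability tending to one, it reaches $98\%$ of the ground state energy in a number of sweeps independent of $N$. For the zero-field Sherrington--Kirkpatrick model the same argument gives the value $0.70$ per spin, where the optimum is $0.763\ldots$ and spectral rounding gives $2/\pi$. For the lattice gas at any fixed inverse temperature $\beta\le7$ and from any initial configuration, we also determine the energy at all but boundedly many steps. The proofs use no mixing estimate. They combine a first moment bound on the entropy of metastable configurations with the Clausius inequality.
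\end{abstract}

\section{Introduction}

This paper concerns the energy reached by local algorithms on the Hamiltonian
\begin{equation}\label{H}
H(\eta)=\frac1{\sqrt N}\sum_{i,j=1}^NJ_{ij}\eta_i\eta_j,\qquad \eta\in\{0,1\}^N,
\end{equation}
with independent standard Gaussian coefficients $J_{ij}$. Minimizing \eqref{H} is the Gaussian case of Unconstrained Binary Quadratic Programming. The minimum per particle has a limit \cite{Pan}, whose numerical value is about $-0.42$ \cite{ST,IST}.

Scoppola and Troiani \cite{ST} proposed to look for the minimum with the probabilistic cellular automaton (PCA)
\begin{equation}\label{PCA}
P_{\eta,\tau}\propto\exp\Big(-\frac{\beta}{2\sqrt N}\sum_{i,j}(J_{ij}+J_{ji})\eta_j\tau_i-q\sum_i|\eta_i-\tau_i|\Big),
\end{equation}
which updates all sites at once. Here $\beta$ is the inverse temperature and $q$ is the inertia. In their experiments $10^4$ steps gave an energy near $-0.42N$ at every size from $500$ to $8000$, and so did the Metropolis algorithm. Knowledge of the stationary measure does not by itself explain the success of a run whose length does not grow with $N$. Our aim is to prove a guarantee for such runs.

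We treat the lattice gas together with the Sherrington--Kirkpatrick (SK) model. For $c\in\{0,1\}$ and $\s\in\{-1,1\}^N$ put
\[
W=-\frac{J+J^T}{\sqrt{2N}},\qquad U(\s)=\frac1{2N}(c+\s)^TW(c+\s),\qquad h=W(c+\s).
\]
The case $c=0$ is the zero-field SK model. The case $c=1$ is the lattice gas, since $H(\eta)=-NU(\s)/\sqrt8$ for $\s=2\eta-1$. Accordingly we set
\[
b=\beta/\sqrt8,\qquad T=1/b,\qquad \delta=e^{-q}.
\]
In these variables a step of \eqref{PCA} flips each spin independently with probability
\begin{equation}\label{flip}
\pi_i=\frac{\delta e^{-b\s_ih_i}}{1+\delta e^{-b\s_ih_i}},
\end{equation}
and we use the same rule for $c=0$. A \emph{step} of the Metropolis algorithm for the weight $e^{NbU}$ will mean $\lfloor\delta N\rfloor$ attempted flips at independent uniform sites. For this algorithm $q$ only fixes the unit of time. A \emph{cooling schedule} is a continuous, strictly increasing function $\beta(\cdot)$ on $[0,1]$ with $\beta(0)=0$. To run it in $n$ steps is to use $\beta(t/n)$ at step $t$.

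\begin{theorem}\label{main}
There is a constant $q_0$ with the following property. For every $q\ge q_0$ and every cooling schedule with $\beta(1)\ge12$ there is $n_0$ such that, for each fixed $n\ge n_0$, the PCA and the Metropolis algorithm, run in $n$ steps from a uniformly random configuration, satisfy
\begin{align*}
\text{\rm(a)}\quad&\min_{t\le n}H(\eta_t)\le-0.416\,N&&\text{for the lattice gas},\\
\text{\rm(b)}\quad&\max_{t\le n}U(\s_t)\ge0.70&&\text{for the SK model},
\end{align*}
with probability tending to one as $N\to\infty$.
\end{theorem}

Probabilities refer to both the disorder and the dynamics. A standard Gaussian comparison, recalled in Section~\ref{numbers}, gives $\min H\ge-0.4241N$ with probability tending to one. So (a) is more than $98\%$ of the optimum, and it is reached in $O(N^2)$ operations. In (b) the optimum is the Parisi constant $0.763\ldots$, while the signs of the leading eigenvector give $2/\pi=0.636\ldots$ \cite{ALR}.

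At fixed temperature, which is the setting of \cite{ST}, we can identify the energy and allow any initial configuration. With $z$ a standard Gaussian variable, the replica symmetric equations of the lattice gas are
\begin{equation}\label{RS}
Q=E\big(1+\tanh b(\sqrt Qz+\chi)\big)^2,\qquad \chi=b\,E\sech^2b(\sqrt Qz+\chi).
\end{equation}

\begin{theorem}\label{fixed}
Let $0<\beta\le7$. Then \eqref{RS} has a unique solution. Put $e(\beta)=(Q\chi+T\chi^2/2)/\sqrt8$. For every $\e>0$ and every $q\ge q_0(\beta,\e)$ there is $K$ such that the following holds for both algorithms on the lattice gas at inverse temperature $\beta$. For each fixed $n$ and any initial configuration, which may depend on $J$, with probability tending to one
\[
|H(\eta_t)/N+e(\beta)|\le\e\quad\text{for all but at most $K$ values of }t\in\{1,\dots,n\}.
\]
Moreover $e(7)>0.412$, which is more than $97\%$ of the optimum.
\end{theorem}

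We do not prove that annealing is asymptotically optimal. The constants $q_0$, $n_0$ and $K$ come from compactness arguments and are not explicit, so the theorems do not certify the particular parameters used in \cite{ST}.

The classical convergence theory of simulated annealing \cite{KGV,Haj} lets the time diverge at fixed $N$. For the SK model, recent bounds with good dependence on $N$ concern high temperature or strong fields. Glauber dynamics mixes rapidly in arbitrary fields for $b<1/2$ \cite{Wan}, which for the lattice gas means $\beta<\sqrt2$, and at any temperature in a strong enough field \cite{BER}. In zero field and for $b<1$ it has a spectral gap \cite{OAI}, and annealing samples the Gibbs measure \cite{DHMR}. In this last range the equilibrium value of $U$ is below $1/2$. At low temperature, limiting equations for sequential dynamics over bounded times are derived in \cite{DGPZ}, and Sellke \cite{Sel} found the energy reached by Langevin dynamics in pure spherical models. Specially designed message passing algorithms \cite{Mon,Sel2} are asymptotically optimal when there is no overlap gap, a condition now proved for the zero-field SK model \cite{Che}. Thus (b) is not a record among all algorithms. Its content is a guarantee for ordinary annealing inside the glass phase, and we know of no earlier bound of this kind.

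The idea of the proof is thermodynamic. In a slow cooling, each unit of entropy lost at temperature $T$ raises $U$ by at least $T$. A lower bound on $U$ therefore follows from an \emph{upper} bound on the entropy of the configurations that the dynamics can occupy at each temperature. That entropy can be bounded by a first moment computation, whether or not the dynamics is in equilibrium.

Several tools come from earlier work. The use of local stationarity in place of mixing is due to \cite{LMRRW}, and we obtain it by reversing paths as in \cite{Cro}. We describe the visited configurations through the TAP equations \cite{TAP} and Plefka's condition \cite{Ple}, using Bolthausen's iteration \cite{Bol} started at a spin configuration. This initialization, matrix estimates uniform in diagonal factors, and a local volume argument for approximate TAP solutions were used in \cite{OAI} for $b<1$. We prove the versions that we need at all temperatures. The functional $\Sigma$ below is a form of the annealed complexity of Bray and Moore \cite{BM}; see also \cite{FMM}.

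Section~\ref{matrix} contains two facts about the matrix $W$. In Section~\ref{visited} we describe the configurations visited by the dynamics, and in Section~\ref{count} we count them. In Section~\ref{clausius} we turn the count into a bound on the energy. The explicit estimates are in Section~\ref{explicit}.

\section{Two properties of the coupling matrix}\label{matrix}

For vectors we write $\la x,y\ra=\frac1N\sum_ix_iy_i$, $|x|^2=\la x,x\ra$ and $\bar x=\la x,1\ra$. Functions and products act coordinatewise. For a matrix $R$, $\|R\|$ is the operator norm and $\|R\|_k=(\frac1N\sum_{ij}|R_{ij}|^k)^{1/k}$. For a diagonal matrix $D$, $\overline D$ is the average of the diagonal. We fix $B\ge4$ and consider only $0<b\le B$. Constants $C$ do not depend on $N$.

Given diagonal matrices $D_0,\dots,D_k$, define the \emph{word of degree $k$} by $[D_0]=D_0$, $[D_0|D_1]=D_0WD_1$ and
\begin{equation}\label{word}
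[D_0|D_1|\cdots|D_k]=D_0W[D_1|\cdots|D_k]-\overline{D_1}\,D_0[D_2|\cdots|D_k].
\end{equation}

By Voiculescu's theorem \cite[Section 5.4]{AGZ}, $W$ and any bounded deterministic diagonal matrices with a limiting joint law converge in moments to a semicircular element $\omega$ free from a commutative algebra $(\mathcal D,\tau)$. We use the Fock representation of this limit \cite{Shl}. The space is $\bigoplus_{k\ge0}L^2(\mathcal D)^{\otimes(k+1)}$, the algebra $\mathcal D$ acts on the first factor, $\tau$ is the vector state of $1\in L^2(\mathcal D)$, and
\[
\omega=\ell+\ell^*,\qquad \ell\xi=1\otimes\xi,\qquad \ell^*d\ell=\tau(d)\quad(d\in\mathcal D).
\]
By \eqref{word}, the limit of a word maps $1$ to $d_0\otimes\cdots\otimes d_k$. It therefore has trace zero when $k\ge1$.

\begin{lemma}\label{words}
For each $k\ge1$, the supremum of $\|[D_0|\cdots|D_k]\|_4$ over all diagonal matrices with entries in $[-1,1]$ tends to zero in probability.
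\end{lemma}

\begin{proof}
With probability tending to one, $W$ equals its Frobenius projection on the convex set $\{\|\cdot\|\le3\}$. Let $R$ be the word evaluated at this projection, with deterministic diagonals. It is bounded, and it is a Lipschitz function of $W$ in Frobenius norm. By Gaussian concentration, $E(R_{ij}-ER_{ij})^4\le C/N^2$.

For $i\ne j$ we have $ER_{ij}=0$, by invariance under conjugation by diagonal sign matrices. The quantity $\frac1N\sum_i|ER_{ii}|$ is the expected normalized trace of another word of degree $k$, obtained by changing signs in $D_0$. It tends to zero for every sequence of diagonals. Hence $E\|R\|_4^4\to0$ uniformly in the diagonals.

As a function of $J$, $\|R\|_4^4$ is $(C/N)$-Lipschitz. A deviation of fixed size thus has probability at most $e^{-aN^2}$ for some $a>0$. It is also $C$-Lipschitz in the diagonals for the supremum norm, so a union bound over a net of cardinality $e^{CN}$ ends the proof.
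\end{proof}

We choose sets $\Omega_N$ with $P(W\in\Omega_N)\to1$ on which $\|W\|\le3$, and on which $\la1,W1\ra$ and each supremum in Lemma~\ref{words} tend to zero uniformly. One more requirement will be added in Section~\ref{count}. From now on $W\in\Omega_N$, and limits may be taken along any subsequence of sizes.

Every polynomial in $W$ and diagonal matrices is a combination of words, and $\frac1N|\operatorname{tr}R|\le\|R\|_4$. So the convergence in moments above also holds for diagonal matrices that depend on $W$.

\begin{lemma}\label{det}
Let $0\le D\le B$ be diagonal, possibly depending on $W$. Suppose that its empirical law converges to the law of $d$, with $\tau(d)=\chi$ and $\tau(d^2)\le1$. Then $M=I+\chi D-WD$ satisfies
\[
\lim_{\mu\downarrow0}\lim_{N\to\infty}\frac1{2N}\log\det(M^TM+\mu)=\frac{\chi^2}2.
\]
\end{lemma}

\begin{proof}
For complex $z$ put
\[
M_z=1-z\omega d+z^2\chi d=(1-z\ell^*d)(1-z\ell d),\qquad L(z)=\tau(\log|M_z|).
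\]
By convergence in moments and monotone convergence, the limit in the statement is $L(1)$. Since $((\ell d)^k)^*(\ell d)^k=\tau(d^2)^{k-1}d^2$, the operators $\ell d$ and $\ell^*d=(d\ell)^*$ have spectral radius at most one. Hence $M_z$ is invertible for $|z|<1$. As $\ell^*d1=0$, we have $M_z^{-1}1=\sum_kz^k(\ell d)^k1$. For $0\le z<1$ this gives
\[
L'(z)=\operatorname{Re}\tau\big((-\omega d+2z\chi d)M_z^{-1}\big)=-z\chi^2+2z\chi^2,
\]
so that $L(z)=z^2\chi^2/2$. The logarithm of the Fuglede--Kadison determinant of an analytic family is subharmonic \cite{Bro}, and a segment is not thin at its endpoint \cite[Section 3.8]{Ran}. Therefore $L(1)=\limsup_{z\uparrow1}L(z)=\chi^2/2$.
\end{proof}

\section{The configurations visited by the dynamics}\label{visited}

\subsection{Local equilibrium}

We first define the observables on which equilibrium will be tested. Let $\mathcal F$ be a countable set of smooth functions, bounded with all their derivatives, which is closed under differentiation. We require that it contain the functions $k\tanh(\cdot/k)$, $k=1,2,\dots$, and a dense subset of $C^1_c(\R^3)$.

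A \emph{field} is a map $\s\mapsto G(\s)\in\R^N$ obtained from the vectors $\s$ and $1$ by a fixed finite sequence of the following operations: sums and differences; multiplication by $W$, by $b$, or by the average $\bar F$ of a field; coordinatewise application of some $f\in\mathcal F$. There are countably many fields. Each satisfies $|G|\le C$ and $|G(\s)-G(\s')|\le C|\s-\s'|$.

Let $\s^i$ be $\s$ with spin $i$ flipped, and let $(\partial G)_{ji}=\frac{\s_i}2(G_j(\s)-G_j(\s^i))$. These entries are bounded. We write $R\simeq R'$ if $\|R-R'\|_2\to0$ uniformly in $\s$, $b$ and $W$. We say that $G$ has \emph{depth $k$} if $\partial G\simeq R$, where $R$ is a sum of boundedly many words with bounded diagonal factors, which may depend on $\s$, and with bounded degrees that are all \emph{at least} $k$. Thus $\s$ has depth $0$, $h$ has depth $1$, and $1$ has every depth.

If $G$ has depth $1$, then $\|\partial G\|_4\to0$ by Lemma~\ref{words} and the boundedness of the entries. In particular, let $\hat G_i$ be the value of $G_i$ after setting $\s_i=1$. Then $\hat G_i$ does not depend on $\s_i$, and $|G-\hat G|\to0$ uniformly.

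Besides $\partial(WG)=W\partial G$, we have two rules:
\begin{align}
\partial f(G^1,\dots,G^r)&\simeq\sum_a\diag(\partial_af)\,\partial G^a&&\text{if all $G^a$ have depth }1,\label{chain}\\
\partial(\bar FG)&\simeq\bar F\,\partial G&&\text{if $F$ has depth }0.\label{scalar}
\end{align}
By Taylor's formula, the error in \eqref{chain} has $\|\cdot\|_2$ norm at most $C\sum_a\|\partial G^a\|_4^2$. In \eqref{scalar} the $i$-th column of the error is $\frac1N(1^T\partial F)_i\,G(\s^i)$. The norm of this error is at most $C\|\partial F\|/\sqrt N$, which tends to zero.

A \emph{test field} is a field of depth $1$ with uniformly bounded entries. We enumerate the test fields as $G_1,G_2,\dots$ and set
\[
X_G(\s)=\la\s-\tanh bh,G(\s)\ra,\qquad \cT_j(b)=\{\s:\ |X_{G_i}(\s)|\le1/j\ \text{ for all }i\le j\}.
\]

Both dynamics are reversible for a weight $e^{NbV_b}$. For Metropolis, $V_b=U$. For the PCA, summing the symmetric weight \eqref{PCA} over its second argument gives
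\begin{equation}\label{V}
V_b(\s)=U(\s)+\frac1{Nb}\sum_i\log\frac{1+\delta e^{-b\s_ih_i}}{1+\delta}.
\end{equation}
By H\"older's inequality $V_b$ is nondecreasing in $b$. Since $|h|\le6$, the function $bV_b$ is bounded and Lipschitz in $b$, and $V_b-U\to0$ uniformly as $q\to\infty$.

\begin{proposition}\label{local}
For every $j$ and every $q\ge q_0(j)$ there is $K$ with the following property. Fix $n$ and $0<b_1\le\dots\le b_n\le B$, and run either algorithm with $b_t$ at step $t$. With probability tending to one, uniformly in $W\in\Omega_N$ and in $\s_0$, we have $\s_t\in\cT_j(b_t)$ for all but at most $K$ values of $t\in\{1,\dots,n\}$.
\end{proposition}

\begin{proof}
Fix a test field $G$ and $\gamma>0$. We construct a function $Y$ of a single step $\s\to\s'$ which changes sign under time reversal. For large $q$ it will satisfy
\begin{equation}\label{regular}
|Y-X_G(\s)|\le\gamma,\qquad|\s'-\s|\le\gamma
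\end{equation}
outside an event of exponentially small probability, uniformly in $\s$ and $b$. For Metropolis, a step includes its intermediate configurations.

\emph{The PCA.} Put $k=\sech bh$, let primes denote evaluation at $\s'$, and set
\[
Y=\frac1{4\delta}\big\la\s-\s',(G+G')\min(k,k')\big\ra.
\]
Replacing $G',h'$ by $\hat G',\hat h'$ changes $Y$ by $o(1)$ and makes the second factor at site $i$ independent of $\s'_i$. By \eqref{flip}, $\s_i\pi_ik_i=\delta(1-\pi_i)(\s_i-\tanh bh_i)$. Hence
\[
EY=E\Big\la(1-\pi)(\s-\tanh bh),\ \frac{G+G'}2\min(1,k'/k)\Big\ra+o(1).
\]
Now $1-\min(1,k_i'/k_i)\le b|h_i-h_i'|$ and $E|\s-\s'|^2=4\bar\pi$, so $|EY-X_G(\s)|\le C\sqrt{\bar\pi}+o(1)$. Since $|h|\le6$, we have $\bar\pi\to0$ uniformly as $q\to\infty$. For fixed $q$, both $Y$ and $|\s-\s'|$ have a modulus of continuity in $\s'$, for the normalized Hamming distance, that does not depend on $N$. Concentration for product measures gives \eqref{regular}.

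\emph{Metropolis.} Put $F_i=2G_i/(1+e^{-2b|h_i|})$, so that $|F-\hat F|\to0$. Let $Y$ be $(\delta N)^{-1}$ times the sum of $\s_i\hat F_i$ over the accepted flips, where $i$ is the flipped site and each term is evaluated just before its flip. Flipping $i$ changes $NU$ by $-2\s_ih_i+2W_{ii}$. The last term is negligible because $\|W\|_4\to0$. Moreover
\[
\s_i\min(1,e^{-2b\s_ih_i})F_i=(\s_i-\tanh bh_i)G_i.
\]
The configuration moves by at most $2\sqrt\delta$ during the step. So the conditional means of the increments of $Y$ add up to $X_G(\s)+O(\sqrt\delta)+o(1)$, and Azuma's inequality gives \eqref{regular}.

Call a step \emph{regular} if \eqref{regular} holds for $G_1,\dots,G_j$. From any configuration, a step is irregular with probability at most $e^{-aN}$, for some $a>0$. If a step and its reversal are both regular, then for these fields
\[
|X_G(\s)+X_G(\s')|\le2\gamma,\qquad|X_G(\s)-X_G(\s')|\le C\gamma.
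\]
For small $\gamma$ this implies $\s'\in\cT_j(b)$.

All $n$ steps are regular with probability tending to one. It remains to control their reversals. By detailed balance, the probability of a path started at $\s_0$ equals that of the reversed path, started at $\s_n$ with the reversed schedule, multiplied by
\[
\exp\Big(N\sum_tb_t\big(V_{b_t}(\s_t)-V_{b_t}(\s_{t-1})\big)\Big)\le e^{CN}.
\]
The bound follows by summation by parts, and $C$ does not depend on $n$. Sum over $\s_n$ and over the possible sets of times. The probability that more than $K$ steps have an irregular reversal is then at most $2^{N+n}e^{CN-aKN}$. It suffices to take $K>(C+1)/a$.
\end{proof}

\subsection{The TAP equations}

For a real number or a vector $x$ we write
\[
m=\tanh bx,\qquad p=c+m,\qquad w=1-m^2,\qquad s=\log(2\cosh bx)-bxm.
\]
Thus $s$ is the entropy of a spin with mean $m$.

\begin{proposition}\label{tap}
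Let $b_N\to b>0$ and $j_N\to\infty$. To each $\s\in\cT_{j_N}(b_N)$ one can associate a vector $x=x(\s)$ with $|x|\le6+B$ such that, with $v=\s-m$ and uniformly in $\s$,
\begin{gather}
|x+b\bar w\,m-Wp|\to0,\qquad b^2\,\overline{w^2}\le1+o(1),\label{tap1}\\
\la v,1\ra\to0,\quad\la v,m\ra\to0,\quad\la v,x\ra\to0,\quad\la v,Wv\ra-b\bar w^2\to0.\label{tap2}
\end{gather}
\end{proposition}

\begin{proof}
It is enough to take one sequence of configurations and to find $x$ along a subsequence. We write $b$ for $b_N$, which does not affect any limit. Starting from $m^0=\s$ and $\chi_0=0$, define the fields
\begin{equation}\label{amp}
x^{k+1}=W(c+m^k)-\chi_km^{k-1},\qquad m^{k+1}=\tanh bx^{k+1},\qquad\chi_k=b\,\overline{w^k},
\end{equation}
where $w^k=1-(m^k)^2$ and the last term of $x^1$ is absent. Put $D_k=b\diag(w^k)$. Induction with \eqref{word}, \eqref{chain} and \eqref{scalar} gives
\[
\partial x^k\simeq[I|D_{k-1}|\cdots|D_1|I],\qquad\partial m^k\simeq[D_k|\cdots|D_1|I].
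\]
So $x^k$ and $m^k$ have depth $k$.

Pass to a subsequence on which the joint empirical law of $(\s,x^1,x^2,\dots)$ converges. We use the same letters for the limiting random variables, and $E$ for their expectation. Second moments are bounded, so averages of continuous functions of linear growth converge. Put $\Delta_k=E(m^{k-1}-m^k)^2$. We claim that for every $k\ge1$
\begin{equation}\label{orth}
\Delta_k>0,\qquad\la m^{k-1}-m^k,Z\ra\to0\quad\text{for every field $Z$ of depth }k.
\end{equation}
Taking $Z=m^k$, this implies $\Delta_k=Ew^k-Ew^{k-1}$.

For $k=1$, positivity is clear because $|m^1|<1$ almost surely. The convergence follows from the hypothesis applied to the test fields $l\tanh(Z/l)$, with $l\to\infty$.

Assume \eqref{orth} up to $k$, and let $Z$ have depth $k+1$. Along a further subsequence we may include $Z$ in the limiting law. Let $G=f(x^k,x^{k+1},Z)$ with $f\in\mathcal F$. By \eqref{chain}, the only word of degree $k$ in $\partial G$ is $[\diag(\partial_1f)|D_{k-1}|\cdots|D_1|I]$. By \eqref{word}, the field
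\[
WG-\overline{\partial_1f}\,m^{k-1}
\]
therefore has depth $k$. Applying \eqref{orth} to it and using the symmetry of $W$, we get
\[
\la W(m^{k-1}-m^k),G\ra\to\Delta_kE\,\partial_1f.
\]
On the other hand, \eqref{amp} gives
\begin{equation}\label{incr}
W(m^{k-1}-m^k)=x^k-x^{k+1}+\chi_{k-1}m^{k-2}-\chi_km^{k-1}.
\end{equation}
Since $G$ has depth $k$, we may replace $m^{k-2}$ and $m^{k-1}$ by $m^k$ in the scalar product with $G$. Hence
\begin{equation}\label{stein}
E\big[(x^k-x^{k+1}-b\Delta_k\tanh bx^k)\,f\big]=\Delta_kE\,\partial_1f.
\end{equation}
By approximation this holds for all bounded $C^1$ functions $f$ with bounded gradient.

Equation \eqref{stein} is a first order differential equation, in the sense of distributions, for the conditional law of $x^k$ given $(x^{k+1},Z)$. Its solution has density proportional to
\[
\cosh(by)\exp\big(-(y-x^{k+1})^2/2\Delta_k\big).
\]
Under this law $\tanh by$ is not constant and has mean $\tanh bx^{k+1}$. This proves \eqref{orth} for $k+1$.

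The same law is a mixture of two Gaussians with means $x^{k+1}\pm b\Delta_k$ and variance $\Delta_k$. Therefore
\[
\Delta_{k+1}=\Delta_k\,b^2E(w^{k+1})^2+O(\Delta_k^{3/2}).
\]
Since $\sum_k\Delta_k\le1$, we must have $\liminf_kb^2E(w^k)^2\le1$.

Take $x=x^k$, with $k$ in a sequence that realizes this lower limit. By \eqref{amp} and \eqref{incr}, the first quantity in \eqref{tap1} has upper limit $O(\sqrt{\Delta_{k-1}+\Delta_k})$. By \eqref{orth}, $v=\s-m^k$ is asymptotically orthogonal to every field of depth $k$. This gives the first three limits in \eqref{tap2}. Finally $Wv=x^1-x^{k+1}-\chi_km^{k-1}$, so that
\[
\lim_N\la v,Wv\ra=\sum_{l<k}E\big[(m^l-m^k)(x^l-x^{l+1})\big]+O(\Delta_k).
\]
By \eqref{stein} at level $l$, with $Z=m^k$, the $l$-th term equals $b\Delta_lEw^k$. The right side is thus $b(Ew^k)^2+O(\Delta_k)$. Letting $k$ grow slowly with $N$ ends the proof.
\end{proof}

\section{Upper estimate of the entropy}\label{count}

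Let $\varphi_Q$ be the centered Gaussian density of variance $Q$. Let $\varphi=\varphi_1$, and let $\Phi$ be its distribution function. Fix $b$. To a probability law $\rho$ for the real variable $x$, with finite second moment, we associate
\begin{gather*}
Q=\rho(p^2),\qquad\chi=b\rho(w),\qquad u=\frac{\rho\big(p\,(x+\chi m)\big)}{2Q}-\chi,\\
g(x)=\varphi_Q(x-c\chi-up)\,e^{-ubw},\\
\Sigma=-\KL(\rho|g)-\frac{u^2}2,\qquad S=\Sigma+\rho(s)-\frac{\chi^2}4.
\end{gather*}
Here $\KL(\rho|g)=\int\rho\log(\rho/g)$, and $g$ need not have mass one. If $Q=0$, which means $c=0$ and $\rho=\delta_0$, we put $u=\Sigma=0$. We call $\rho$ \emph{admissible} at temperature $T=1/b$ if
\[
b^2\rho(w^2)\le1\qquad\text{and}\qquad\Sigma\ge0.
\]

\begin{proposition}\label{counting}
The sets $\Omega_N$ can be chosen so that the following holds. Let $b_N\to b>0$ and $j_N\to\infty$. Let $\mathcal A_N\subset\cT_{j_N}(b_N)$ be nonempty sets on which the empirical law of $x(\s)$ converges to $\rho$, uniformly in $\s$. Then $\rho$ is admissible,
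\[
\limsup_N\frac1N\log\#\mathcal A_N\le S,\qquad\text{and}\qquad U\to Q(\chi+u)+\frac{T\chi^2}2\quad\text{on }\mathcal A_N.
\]
\end{proposition}

\begin{proof}
The limit of $U$ follows from \eqref{tap1} and \eqref{tap2} by writing $c+\s=p+v$. The inequality $b^2\rho(w^2)\le1$ follows from \eqref{tap1}.

Assume first that $Q>0$. Let $\mathcal P$ be the set of laws with second moment at most $(7+B)^2$. It is weakly compact, and averages of continuous functions of linear growth are continuous on it. Let $O$ be a neighborhood of $\rho$ in $\mathcal P$, and let $\zeta,\e>0$. Let $\gamma_\e$ be the density of $N(0,\e^2I)$ on $\R^N$. Put $\Psi(x)=x+\chi m-Wp$ and
\[
\mathcal I=\int\gamma_\e(\Psi(x))\,dx,\qquad
\mathcal I'=\int\gamma_\e(\Psi(x))\sum_\s e^{Nb\la v,Wv\ra/2}\prod_i\frac{1+\s_im_i}2\,dx.
\]
Both integrals are over the $x$ whose empirical law lies in $O$. The sum is over the $\s$ for which $v=\s-m$ satisfies $|\la v,1\ra|,|\la v,m\ra|\le\zeta$. In this proof, $o$ denotes an error that can be made arbitrarily small for large $N$ by first taking $O$ and $\zeta$ small, and then $\e$.

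\emph{Upper bounds.} For fixed $x$, $E\gamma_\e(\Psi(x))$ is the density at $y=x+\chi m$ of a centered Gaussian vector with covariance $(|p|^2+\e^2)I+pp^T/N$. Since $\la y,p\ra=2Q(\chi+u)+o$, we find
\begin{align*}
\frac1N\log E\gamma_\e(\Psi(x))&=-\frac12\log(2\pi Q)-\frac{|y|^2}{2Q}+(\chi+u)^2+o\\
&=\overline{\log g(x)}-\frac{u^2+\chi^2}2+o.
\end{align*}
The factor $e^{Nb\la v,Wv\ra/2}$ has expectation $e^{Nb^2|v|^4/4}=e^{N(\chi^2/4+o)}$, because $|v|^2=\bar w-2\la v,m\ra$. Tilting the law of $W$ by this factor shifts $Wp$ by $b\la v,p\ra v$, which has norm $O(\zeta)$. The product weights have sum at most one. Sanov's theorem and the lower semicontinuity of $\KL$ now give
\begin{equation}\label{upper}
E\mathcal I\le e^{N(\Sigma-\chi^2/2+o)},\qquad E\mathcal I'\le e^{N(\Sigma-\chi^2/4+o)}.
\end{equation}
If $\Sigma=-\infty$, these bounds hold with any real number in its place.

\emph{Lower bounds.} Take $\s\in\mathcal A_N$ and $x_0=x(\s)$. The Jacobian $M$ of $\Psi$ at $x_0$ is the matrix of Lemma~\ref{det} with $D=b\diag(w(x_0))$. Fix a small $\mu>0$ before choosing $\e$. Put $R=(M^TM+\mu)^{-1/2}$ and $x=x_0+\e Rz$, where $z$ is a standard Gaussian vector.

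With probability at least $1/2$ we have $|z|\le2$ and $\overline{(Rz)^4}\le12/\mu^2$. On this event $|x-x_0|\le2\e/\sqrt\mu$. Since $\|MR\|\le1$, Taylor's formula and \eqref{tap1} also give
\[
|\Psi(x)|\le\e|z|+C\e^2/\mu
\]
for large $N$. The density of $x$ is $\gamma_\e(\e z)/\det R$. Hence the integral of $\gamma_\e(\Psi)$ over these points is at least
\[
\tfrac12e^{-CN\e/\mu}\det R\ge e^{-N(\chi^2/2+o)},
\]
by Lemma~\ref{det}. At the same points $\s$ occurs in the sum in $\mathcal I'$. Its product weight equals $e^{N(-\bar s+b\la v,x\ra)}$, so by \eqref{tap2} its whole term is $e^{N(\chi^2/2-\rho(s)+o)}$. Thus
\begin{equation}\label{lower}
\mathcal I\ge e^{-N(\chi^2/2+o)},\qquad\mathcal I'\ge\#\mathcal A_N\,e^{-N(\rho(s)+o)}.
\end{equation}

\emph{Comparison.} We may take $\e,\zeta$ rational and $O$ in a countable base. In the definitions of $\mathcal I$ and $\mathcal I'$ we may also replace $b,\chi$ by rationals within $\e^2$ of them, without affecting \eqref{upper} or \eqref{lower}. So we only need a countable list of integrals, fixed in advance. For $c=0$ we add to the list the variables $\#\{\s:U(\s)\ge a\}$, for rational $a>0$.

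We require on $\Omega_N$ that each of the first $N$ variables of the list be at most $N^2$ times its expectation. By Markov's inequality this removes probability at most $1/N$. Comparing \eqref{upper} with \eqref{lower} now gives $\Sigma\ge0$ and the bound on $\#\mathcal A_N$.

If $Q=0$, then $U\to b/2$ and $S=\log2-b^2/4$. The bound on $\#\mathcal A_N$ follows from $E\#\{\s:U(\s)\ge a\}\le2^Ne^{-Na^2}$.
\end{proof}

We call $\bar S(T)$ an \emph{entropy bound} on an interval if $S\le\bar S(T)$ for every $T$ in the interval and every law admissible at temperature $T$.

\begin{corollary}\label{size}
Let $\bar S$ be a continuous entropy bound on a compact subinterval of $[1/B,\infty)$, and let $\gamma>0$. There is $j$ such that $\#\cT_j(1/T)\le e^{N(\bar S(T)+\gamma)}$ for all large $N$, all $W\in\Omega_N$ and all $T$ in the interval.
\end{corollary}

\begin{proof}
Otherwise the bound fails along a sequence with $j_N\to\infty$ and $T_N\to T$. Partition $\mathcal P$ into at most $N$ cells whose diameters tend to zero. Keep the configurations for which the empirical law of $x(\s)$ lies in the most populated cell. Along a subsequence these cells converge to a law $\rho$, and this contradicts Proposition~\ref{counting}.
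\end{proof}

\section{The energy reached by slow cooling}\label{clausius}

\begin{theorem}\label{general}
Let $T_*>0$. Let $\bar S\le\log2$ be an entropy bound on $[T_*,\infty)$ which is continuous except for finitely many jumps in $(T_*,\infty)$. Suppose that
\begin{equation}\label{E}
\mathcal E<T_*\big(\log2-\bar S(T_*)\big)+\int_{T_*}^\infty\big(\log2-\bar S(T)\big)\,dT.
\end{equation}
Then there is $q_0$ with the following property. Let $q\ge q_0$, take a cooling schedule that reaches the temperature $T_*$, and fix $n$ large enough in terms of $q$ and the schedule. Both algorithms, run in $n$ steps from a uniformly random configuration, satisfy $\max_{t\le n}U(\s_t)\ge\mathcal E$ with probability tending to one.
\end{theorem}

\begin{proof}
Take $B\ge1/T_*$. Write $T_t=1/b_t$, and ignore the steps with $T_t<T_*$. Choose $T^*$ so that \eqref{E} still holds with the integral stopped at $T^*$. After enlarging $\bar S$ near its jumps, we may assume it continuous. Let $\gamma>0$ be small. Take $j$ from Corollary~\ref{size} on $[T_*,T^*]$. Take $q$ so large that Proposition~\ref{local} applies and $|V_b-U|\le\gamma$.

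Suppose that, along a sequence $W\in\Omega_N$, the event $\{\max_tU(\s_t)<\mathcal E\}$ has probability at least $p_0>0$. Let $\nu_t$ be the law of $\s_t$ conditioned on this event. Let $NR_t$ be its relative entropy with respect to the uniform law, so that $R_t\ge0$.

The conditioned law of $(\s_{t-1},\s_t)$ has relative entropy at most $\log(1/p_0)$ with respect to the unconditioned one. Let $\mu_t\propto e^{Nb_tV_{b_t}}$ be the stationary law of step $t$. The chain rule and the data processing inequality give
\[
\KL(\nu_t|\mu_t)\le\KL(\nu_{t-1}|\mu_t)+\log(1/p_0).
\]
After division by $Nb_t$ this is the Clausius inequality
\[
\nu_t(V_{b_t})-\nu_{t-1}(V_{b_t})\ge T_t(R_t-R_{t-1})-O(1/N).
\]
We have $R_0=O(1/N)$. Also $\nu_0(U)\to0$, because under the uniform law the mean and the variance of $U$ tend to zero. Summing over the steps, and using that $V_b$ is nondecreasing in $b$, we obtain
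\begin{equation}\label{sum}
\nu_t(U)\ge T_tR_t+\sum_{l=1}^{t-1}(T_l-T_{l+1})R_l-2\gamma-o(1).
\end{equation}

Let $a_l$ be the $\nu_l$-probability of the complement of $\cT_j(b_l)$. By Proposition~\ref{local}, $\sum_la_l\le K+o(1)$. Splitting $\nu_l$ according to this set and using Corollary~\ref{size}, we get
\[
R_l\ge\log2-\bar S(T_l)-\gamma-Ca_l-o(1)\qquad\text{if }T_l\in[T_*,T^*].
\]
For the other $l$ we use $R_l\ge0$. Among the last $\lceil(K+1)/\gamma\rceil$ steps with $T_t\ge T_*$, choose one with $a_t\le\gamma$.

Recall that $K$ does not depend on $n$. As $n$ grows, $T_t$ tends to $T_*$ and the mesh of the temperatures in $[T_*,T^*]$ tends to zero. So the total contribution of the $a_l$ to the sum in \eqref{sum} tends to zero, and what remains is a Riemann sum. For $n$ large and then $N$ large,
\[
\nu_t(U)\ge T_*\big(\log2-\bar S(T_*)\big)+\int_{T_*}^{T^*}\big(\log2-\bar S(T)\big)\,dT-C\gamma,
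\]
where $C$ depends only on $\bar S$ and $T^*$. For small $\gamma$ this exceeds $\mathcal E$, which contradicts the conditioning.
\end{proof}

\section{Explicit estimates}\label{explicit}

What remains is a problem about laws on the real line. In this section $\rho$ is admissible and $Q>0$. By the Cauchy--Schwarz inequality, $\chi\le1$. We will use the variational inequality
\begin{equation}\label{DV}
\Sigma+\rho(f)\le\log\int e^fg\,dx-\frac{u^2}2
\end{equation}
and the notation
\begin{gather*}
\theta=bu,\qquad\kappa=\frac T{\sqrt{2\pi Q}},\qquad A=\frac{4b}{3\sqrt{2\pi Q}},\\
\Gamma(\theta)=\int\big(e^{-\theta\sech^2y}-1+\theta\sech^2y\big)\,dy.
\end{gather*}

\begin{lemma}\label{mass}
We have $u\ge0$. For every $f\ge0$,
\begin{equation}\label{massf}
\int e^fg\,dx\le1+\kappa\Big(b\int(e^f-1)\,dx+\Gamma(\theta)\Big).
\end{equation}
In particular $\int g\,dx\le1+Au^2/2$. If $A\le1$, then $u=\Sigma=0$ and $\rho=N(c\chi,Q)$.
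\end{lemma}

\begin{proof}
Put $\psi(x)=x-c\chi-up$, so that $\psi'=1-\theta w$. Whether or not $\psi$ is monotone,
\begin{equation}\label{one}
\int\varphi_Q(\psi)(1-\theta w)\,dx=1.
\end{equation}
If $u<0$, the integrand is a probability density, and the relative entropy of $\rho$ with respect to it is nonnegative. Hence
\[
\Sigma\le\rho\big(|\theta|w-\log(1+|\theta|w)\big)-\frac{u^2}2<\frac{u^2}2\big(b^2\rho(w^2)-1\big)\le0,
\]
which is excluded.

For $u\ge0$, subtract \eqref{one} from $\int e^fg\,dx$. Then use
\[
0\le e^{f-\theta w}-1+\theta w\le(e^f-1)+(e^{-\theta w}-1+\theta w)
\]
and $\varphi_Q\le(2\pi Q)^{-1/2}$. This gives \eqref{massf}. Since $\Gamma(\theta)\le2\theta^2/3$, the bound on $\int g\,dx$ follows. If $A\le1$, then \eqref{DV} with $f=0$ forces $u=0$. In that case $g$ is a probability density, and $\Sigma\ge0$ forces $\rho=g$.
\end{proof}

\subsection{The admissible laws of the lattice gas}

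\begin{lemma}\label{gas}
Let $c=1$. If $T\ge0.4$, then $A\le1$. If $0.25\le T\le0.405$, then $Q>3/2$.
\end{lemma}

\begin{proof}
Put $r=\rho(x\ge0)$, $t=\chi/\sqrt Q$ and $\phi=\Phi(t)$. For $x\ge0$ we have $p^2\ge1$ and $p^2+3w\ge4$. Therefore $r\le Q$ and $r\le(Q+3T\chi)/4$. With $a=A\sqrt Q=4b/(3\sqrt{2\pi})$, this gives
\begin{equation}\label{rA}
rA\le\frac{a\sqrt Q}4+0.4\,t,\qquad rA\le a\sqrt Q.
\end{equation}
Also $t\sqrt Q=\chi\le1$.

For $x<0$ we have $g(x)\le\varphi_Q(x-\chi)$, since $up\ge0$. So $g$ has mass at most $1-\phi$ on $\{x<0\}$. Suppose that $r<\phi$, and take
\[
e^f=\frac{1-r}{1-\phi}\quad\text{on }\{x<0\},\qquad e^f=\frac r{\phi+Au^2/2}\quad\text{on }\{x\ge0\}.
\]
The first value is the larger one, so Lemma~\ref{mass} gives $\int e^fg\,dx\le1$. By \eqref{DV} and Pinsker's inequality,
\begin{equation}\label{split}
\Sigma\le-2(\phi-r)^2+r\log\Big(1+\frac{Au^2}{2\phi}\Big)-\frac{u^2}2.
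\end{equation}

\emph{First statement.} Suppose that $T\ge0.4$ and $A>1$. Then $\sqrt Q<a\le4/3$. By \eqref{rA}, on the intervals $[0,3/4]$, $[3/4,2]$ and $[2,\infty)$ for $t$, the quantity $rA$ is at most
\[
\frac49+0.4t,\qquad\frac1{3t}+0.4t,\qquad\frac23,
\]
respectively. These functions are convex and $\Phi$ is concave on $[0,\infty)$. The values $\Phi(0)=0.5$, $\Phi(3/4)>0.773$ and $\Phi(2)>0.977$ therefore show that $rA<\phi$. In particular $r<\phi$, and \eqref{split} gives $\Sigma<0$, a contradiction.

\emph{Second statement.} Suppose that $0.25\le T\le0.405$ and $Q\le3/2$. Now $a\le2.13$, and the three bounds become
\[
0.653+0.4t,\qquad\frac{0.533}t+0.4t,\qquad1.07.
\]
In the same way they give $rA\le1.31\phi$. By concavity, $\phi\ge\Phi(\chi\sqrt{2/3})\ge0.5+0.292\chi$, while $r\le0.375+0.304\chi$. Hence $\phi-r\ge0.113$ and $r\le0.68$. Maximizing \eqref{split} over $u$, we find
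\[
\Sigma\le-2(0.113)^2+0.68\Big(\log1.31-1+\frac1{1.31}\Big)<-0.002,
\]
again a contradiction.
\end{proof}

We next study \eqref{RS}. Let $T_7=\sqrt8/7=0.40406\ldots$ be the temperature that corresponds to $\beta=7$.

\begin{lemma}\label{rs}
For every $T>0$ the system \eqref{RS} has a unique solution, which is smooth in $T$. With $x\sim N(\chi,Q)$ at this solution, put
\[
U_0=Q\chi+T\chi^2/2,\qquad S_0=Es-\chi^2/4,\qquad F_0=U_0+TS_0.
\]
Then $F_0'=S_0$ and $\limsup_{T\to\infty}(F_0-T\log2)\le0$. Moreover $U_0(T_7)>1.1658$ and $F_0(T_7)>1.2077$.
\end{lemma}

\begin{proof}
Write \eqref{RS} as $Q=f_1$ and $\chi=f_2$, where $f_1=Ep^2$ and $f_2=Ep'$. For $\chi\ge0$ we have $1\le f_1\le4$. We also have $\partial_\chi f_2\le0$, since $p'$ is symmetric and unimodal. The functions $(p^2)'$ and $p'$ are positive, with integrals $4$ and $2$. Moving the remaining derivatives onto the Gaussian density gives
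\[
0\le\partial_\chi f_1\le\frac{1.6}{\sqrt Q},\qquad|\partial_Qf_1|\le\frac{0.49}Q,\qquad-\frac{0.4}{Q^{3/2}}\le\partial_Qf_2\le\frac{0.18}{Q^{3/2}}.
\]
So the second equation defines a function $\chi(Q)$, whose derivative obeys the same bounds as $\partial_Qf_2$. On $[1,4]$,
\begin{equation}\label{slope}
\frac d{dQ}f_1(Q,\chi(Q))\le\frac{0.49}Q+\frac{0.29}{Q^2}<1.
\end{equation}
Existence, uniqueness and smoothness follow.

Let $L=TE\log(1+e^{2bx})$, as a function of $(T,Q,\chi)$. Then $f_2=L_{\chi\chi}=2L_Q$ and $f_1=2L_\chi-Tf_2$. The function
\begin{equation}\label{F}
L-Q\chi/2-T\chi^2/4
\end{equation}
is therefore stationary in $(Q,\chi)$ at the solution. Its value there is $F_0$, by Gaussian integration by parts, and its partial derivative in $T$ is $S_0$. Hence $F_0'=S_0$. Also $F_0-T\log2\le U_0\le5b$.

For the numerical values, write $L=2E(x-\xi)_+$, where $\xi$ is independent of $x$ with density $\frac b2\sech^2b\xi$. The moments of $\xi$ of order $2$, $4$ and $6$ are $\pi^2T^2/12$, $7\pi^4T^4/240$ and $31\pi^6T^6/1344$. Average over $x$, and then expand in $\xi$ with a remainder of order six. At $T=T_7$ and $(Q,\chi)=(2.2945,\,0.4877)$ this gives
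\[
L=1.7914,\qquad L_\chi=1.2458,\qquad L_{\chi\chi}=0.48773,
\]
each with an error below $10^{-4}$. At this point, then, $|f_1-Q|<2.7\cdot10^{-4}$ and $|f_2-\chi|<1.4\cdot10^{-4}$. By \eqref{slope} and the bounds before it, used for $Q\ge2$, the solution differs from this point by less than $10^{-3}$ in $Q$ and $3\cdot10^{-4}$ in $\chi$. This gives $U_0>1.1658$. At the same point \eqref{F} exceeds $1.20775$. By stationarity it differs from $F_0$ by less than $10^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
Here $T\ge T_7>0.4$. By Lemmas~\ref{mass}, \ref{gas} and \ref{rs}, the only admissible law is $N(\chi,Q)$, with $(Q,\chi)$ the solution of \eqref{RS}, and it has $u=0$. It follows that, for some $j$ and all large $N$, every $\s\in\cT_j(b)$ satisfies $|U(\s)-U_0|\le\e$. Indeed, a sequence of counterexamples with $j_N\to\infty$ would have a subsequence to which Proposition~\ref{counting} applies, with $\mathcal A_N$ a single configuration. Proposition~\ref{local} now gives the statement on the dynamics. Finally $e(7)>1.1658/\sqrt8>0.412$.
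\end{proof}

\subsection{The SK model near and above the critical temperature}

As a function of $w$, the entropy $s$ is the concave function
\begin{equation}\label{series}
s_*(w)=\log2-\sum_{k\ge1}\frac{(1-w)^k}{2k(2k-1)}.
\end{equation}

\begin{lemma}\label{sk}
Let $c=0$. Then $\log2-1/(4T^2)$ is an entropy bound on $[1,\infty)$, and $\log2-\frac14-0.34(1-T)$ is an entropy bound on $[0.7,1]$.
\end{lemma}

\begin{proof}
The law $\delta_0$ is admissible only for $T\ge1$, and it satisfies the bound. Let $Q=1-T\chi>0$. Expanding $\log g$ shows that $\Sigma=u^2-\KL(\rho|\varphi_Q)$. Put $y=(\rho(x^2)/Q)^{1/2}$, so that $y\ge T$. The Cauchy--Schwarz inequality gives $0\le2u\le y-\chi$. The maximum entropy property of the Gaussian gives $\KL(\rho|\varphi_Q)\ge(y^2-1)/2-\log y$. With Jensen's inequality we obtain
\begin{equation}\label{second}
S\le s_*(T\chi)+\Lambda(\chi,y),\qquad\Lambda(\chi,y)=\frac12-\frac{y^2}4-\frac{\chi y}2+\log y.
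\end{equation}

We claim that
\begin{equation}\label{key}
s_*(a)+\Lambda(a,y)\le\log2-\tfrac14\qquad(0\le a\le1,\ y>0).
\end{equation}
Put $z=1-a$. The maximum in $y$ is at $y=1+t$, where $z=t+2t/(1+t)$. Hence $0\le t\le1/2$, and then $t\le3z/7$. Use three terms of \eqref{series} and $\log(1+t)\le t-t^2/2+t^3/3$. The left side of \eqref{key} minus the right side is then at most
\[
-\frac{(z-3t)^2}{12}+\frac{t^3}3-\frac{z^3}{30}\le0.
\]

For $T\ge1$, apply \eqref{key} at $(T\chi,y/T)$ and use $y\ge T$. This gives
\[
S\le\log2+\log T-\frac{T^2}4\le\log2-\frac1{4T^2}.
\]

Now let $0.7\le T\le1$. If $\chi\ge0.6$, then \eqref{series} gives
\[
s_*(\chi)-s_*(T\chi)\ge(1-T)\chi s_*'(\chi)\ge(1-T)\frac{\chi(4-\chi)}6\ge0.34(1-T),
\]
and the bound follows from \eqref{second} and \eqref{key}. If $\chi<0.6$, then $T^2Q\ge T^2(1-0.6T)>8/(9\pi)$. This means $A<1$, so $\Sigma=0$ and $S\le s_*(T\chi)-\chi^2/4$. The right side increases with $\chi$ on $[0,0.6]$, since $s_*'\ge1/2$. At $\chi=0.6$ it is at most $s_*(0.6T)+\Lambda(0.6,1)$, which we have just bounded.
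\end{proof}

\subsection{Low temperatures and numerical values}\label{numbers}

Suppose that
\begin{gather*}
s\le a+\lambda w+f,\qquad f\ge0,\qquad b\int(e^f-1)\,dx\le j_0,\\
\Gamma(\theta)\le j_1+j_2\theta^2\quad\text{for all }\theta\ge0.
\end{gather*}
Let $\kappa\le\bar\kappa$, and take $k\ge2j_2\bar\kappa/T^2$. Combine \eqref{DV} and \eqref{massf} with $\log X\le\log k-1+X/k$. By the choice of $k$, the terms in $\theta^2$ have a nonpositive sum. Since $\lambda T\chi-\chi^2/4\le\lambda^2T^2$, we get
\begin{equation}\label{low}
S\le a+\lambda^2T^2+\log k-1+\frac{1+(j_0+j_1)\bar\kappa}k.
\end{equation}

We use two choices of $(a,\lambda,j_0)$. The first is
\[
\text{I}=(0,\ \log2,\ 0.275),\qquad f=s-w\log2.
\]
Here $0\le f\le0.11$ by \eqref{series}, and $b\int f\,dx=\pi^2/6-2\log2<0.259$. The second is
\[
\text{II}=(0.105,\ 0.624,\ 0),\qquad f=0,
\]
which comes from the tangent to $s_*$ at $w=1/2$.

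The function $\Gamma$ is concave in $\theta^2$, because $\Gamma'(\theta)/\theta$ decreases. Its power series is $\sum_{l\ge2}(-\theta)^lI_l/l!$, where $I_2=4/3$ and $I_{l+1}=\frac{2l}{2l+1}I_l$. The series gives
\begin{align*}
\Gamma(1)&=0.5211\ldots,&\Gamma'(1)&=0.9238\ldots,\\
\Gamma(3/2)&=1.0511\ldots,&\Gamma'(3/2)&=1.1806\ldots
\end{align*}
The tangents at these two points allow $(j_1,j_2)=(0.06,\,0.462)$ and $(j_1,j_2)=(0.167,\,0.394)$.

For the lattice gas, Lemma~\ref{gas} allows $\bar\kappa=T/\sqrt{3\pi}$ on $[0.25,T_7]$. For the SK model $Q\ge1-T$, so we take $\bar\kappa=T/\sqrt{2\pi(1-T)}$. In both cases $\bar\kappa$ and $\bar\kappa/T^2$ are convex in $T$. So it is enough to check the condition on $k$ at the endpoints of an interval, and the right side of \eqref{low} lies below its chord. Our choices are collected in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llclll@{}}
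\toprule
Model&Range of $T$&$(a,\lambda,j_0)$&$(j_1,j_2)$&$k$&Endpoint values\\
\midrule
Lattice gas&$[0.25,0.3]$&I&$(0.167,0.394)$&$1.03$&$0.066,\ 0.086$\\
&$[0.3,T_7]$&I&$(0.06,0.462)$&$1.03$&$0.076,\ 0.122$\\
\midrule
SK&$[0.3,0.4]$&I&$(0.167,0.394)$&$1.26$&$0.119,\ 0.174$\\
&$[0.4,0.5]$&I&$(0.06,0.462)$&$1.20$&$0.151,\ 0.215$\\
&$[0.5,0.7]$&II&$(0.06,0.462)$&$1.05$&$0.220,\ 0.327$\\
&$[0.7,1]$&\multicolumn{3}{c}{Lemma~\ref{sk}}&$0.342,\ 0.444$\\
\bottomrule
\end{tabular}
\caption{On each interval, the linear function with the given endpoint values is an entropy bound. All values are rounded upward.}
\label{tab}
\end{table}

\begin{proof}[Proof of Theorem~\ref{main}]
A schedule with $\beta(1)\ge12$ reaches the temperature $0.25$. We apply Theorem~\ref{general}.

(a) Take $T_*=0.25$. Let $\bar S$ be given by Table~\ref{tab} up to $T_7$. Above $T_7$ the only admissible law has $S=S_0$, so we take $\bar S=S_0$ there. By Lemma~\ref{rs},
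\[
\int_{T_7}^\infty(\log2-S_0)\,dT\ge F_0(T_7)-T_7\log2.
\]
The right side of \eqref{E} is therefore at least
\[
F_0(T_7)-0.25\,\bar S(0.25)-\int_{0.25}^{T_7}\bar S\,dT>1.2077-0.0307=1.177.
\]
Since $1.177/\sqrt8>0.416$, this proves (a).

(b) Take $T_*=0.3$. Let $\bar S$ be given by Table~\ref{tab} up to $1$, and by Lemma~\ref{sk} above $1$. The right side of \eqref{E} equals
\[
\frac14+\log2-0.3\,\bar S(0.3)-\int_{0.3}^1\bar S\,dT>0.9431-0.2413>0.70.\qedhere
\]
\end{proof}

Finally we recall the bound on the ground state used in the Introduction. Consider the configurations with $\alpha N$ particles, and write $\alpha=\Phi(t)$. On this set the increments of $H$ have variance at most that of the increments of $\sqrt{2\alpha}\sum_iz_i\eta_i$, with $z_i$ independent standard Gaussians. Moreover $\sum_iz_i\eta_i\le\sum_i(z_i+t)_+-t\alpha N$. By the Sudakov--Fernique inequality, the expected maximum of $-H/N$ on this set is at most
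\[
\sqrt{2\Phi(t)}\,\varphi(t).
\]
This function is log-concave. Its maximum is $0.4239\ldots$, attained near $t=0.307$. Gaussian concentration and a union bound over $\alpha$ give $\min H\ge-0.4241N$ with probability tending to one. The percentages follow from $0.416/0.4241>0.98$ and $0.412/0.4241>0.97$.

\end{document}
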